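# THE EXACT MEMORY COST OF STABILIZING PRIMAL–DUAL LEARNING WITH A FIXED ONE-GRADIENT UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient training of policies and Lagrange multipliers can spiral away from an equilibrium. Momentum, optimism, PID control and a pull toward a slow copy all counter this by storing extra state. We determine how much state is needed. Let $K\subset\mathbb C$ be compact, symmetric under conjugation, and contain a positive number. For time-invariant linear rules with one gradient evaluation per step, stabilizing every equilibrium in dimension $d\ge2$ whose Jacobian has spectrum in $K$ takes exactly $d\,m(K)$ state variables. Here $m(K)$ is the fewest intervals that partition the negative axis so that each is seen at an acute angle from all of $K$. Gradient play with $m(K)-1$ moving-average anchors attains the minimum. The same anchors converge globally for every nonlinear field on $\mathbb R^d$ whose secant ratios lie in $K$. For annular sectors we give $m(K)$ in closed form and find the exact asymptotic trade-off between memory and local convergence time. Anchors attain that entire curve.

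## 1 INTRODUCTION

Consider three machines in a ring, each with its own heat budget and its own multiplier. Suppose each machine warms its neighbor three times as much as itself. A multiplier that throttles one machine then mostly relieves the next, whose multiplier falls, and the correction travels around the ring with growing amplitude. The machines share one objective and have one equilibrium, yet primal–dual training moves away from it (Proposition 1).

Anonymous (2026) counter such rotation in constrained multi-agent reinforcement learning with an *anchor*, a pull toward an exponential moving average of the policy. On their navigation task it outperforms PID multipliers and extragradient steps. They prove stability for a scalar bilinear flow and leave open which inexpensive stabilizer works in general. Every stored copy is as large as the model, so memory is a natural measure of expense.

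We ask three questions. How many copies does a given family of instabilities require? Does nonlinearity raise that number? Can another stabilizer be faster with the same memory?

Our contributions are fourfold. (1) For time-invariant linear rules with one gradient per step, we find the least memory that stabilizes a given spectral set, and show that anchors attain it. The lower bound allows arbitrary coupling between agents and coordinates. (2) The same number of anchors gives global linear convergence when the secant ratios of a nonlinear field lie in that set. Projections are allowed under one further condition. (3) On annular sectors we determine the asymptotic frontier between memory and local speed, and anchors attain all of it. (4) On those sectors, $k$ gradient calls per step reduce the memory of a coordinatewise rule by at most a factor $O(\log 2k)$. All results assume exact gradients, and our anchors act on multipliers as well as policies.

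## 2 Related Work

Earlier work supplies the anchor, the model of an algorithm, and optimal rates with unlimited memory. To our knowledge it determines neither the least memory nor the trade-off with speed.

Regularization toward a reference policy is established in equilibrium learning (Perolat et al., 2021; Sokota et al., 2023). The moving-average form is known in fluid dynamics as selective frequency damping, where its failure on real unstable modes is also known (Åkervik et al., 2006). Shamma & Arslan (2005) and Toonsi & Shamma (2023) stabilize Nash equilibria with auxiliary states. Abdelraouf et al. (2026) and Soleymani et al. (2026) prove obstructions for classes of dynamics with memory. These works ask whether stabilization is possible, and we count the states it takes.

Our model of an algorithm follows Lessard et al. (2016). Optimal rates for a given spectrum come from conformal mapping (Eiermann et al., 1985), an approach that Azizian et al. (2020) apply to games. It gives the unlimited-memory endpoint of our frontier. Our proof uses the phase integral of Bode (1945) and the geometric lead filters of Oustaloup et al. (2000). The new step shows that no filter of the same degree does asymptotically better.

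Secant ratios form the scaled relative graph of Ryu et al. (2022). Convergence beyond monotonicity is known under conditions that exclude one disc from this graph (Evens et al., 2023; Alacaoglu et al., 2024). Theorem 2 chains such conditions by a standard separation of time scales. Theorem 1 shows that every stabilizing linear rule contains such a chain.

## 3 Preliminaries

**Primal–dual field.** In a constrained Markov game, agent $i$ has policy parameters $x_i$, value $V_i$, expected costs $C_i$, budgets $b_i$ and multipliers $\lambda_i\ge0$. Stack all variables as $z$ in a closed convex set $Z\subseteq\mathbb R^d$, and put
$$G(z)=\big(-\nabla_{x_i}(V_i-\lambda_i^\top C_i),\ b_i-C_i\big)_i,\qquad A=G+N_Z,$$
where $N_Z$ is the normal cone. An *equilibrium* is a solution of the first-order condition $0\in A(z^*)$. The theorems treat $G$ as a general field. Local statements concern interior equilibria, with Jacobian $J=DG(z^*)$.

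**Linear rules.** A *linear rule* with $n$ state variables is a recursion
$$X_{t+1}=UX_t+VG(z_t),\qquad z_t=WX_t,\qquad X_t\in\mathbb R^n,$$
with fixed real matrices. We always require that it can rest at any point: $W$ maps $\ker(I-U)$ onto $\mathbb R^d$. Momentum, optimism, PID updates and fixed preconditioners are examples. So is the linearization of a smooth autonomous rule whose rest state depends smoothly on $z^*$. A rule is *coordinatewise* if it applies the same scalar recursion to every coordinate.

A set $K\subset\mathbb C$ is *admissible* if it is compact, symmetric under conjugation, and contains a positive number. A rule *stabilizes* $K$ if $U+VJW$ has spectral radius below 1 for every real $J$ with spectrum in $K$. It has *time constant* $T$ if these radii are at most $1-1/T$. Our main example is the annular sector
$$K(\theta,\kappa)=\{w:\ \sigma\le|w|\le L,\ |\arg w|\le\pi-\theta\},\qquad\kappa=L/\sigma.$$
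Monotone fields correspond to $\theta=\pi/2$. Smaller $\theta$ admits outward spirals.

**Secant ratios.** Take two points of the graph of an operator, with differences $\Delta z\ne0$ and $\Delta a$. Their *secant ratios* are the conjugate numbers $w$ with $|w|=|\Delta a|/|\Delta z|$ and $\operatorname{Re}w=\langle\Delta a,\Delta z\rangle/|\Delta z|^2$. For real $\mu,\mu'$,
$$\langle\Delta a+\mu\Delta z,\ \Delta a+\mu'\Delta z\rangle=|\Delta z|^2\operatorname{Re}\big[(w+\mu)(\bar w+\mu')\big].\tag{1}$$

## 4 Methodology: Ladders of Anchors

### 4.1 The anchored update and its ladder

With weights $\zeta_j>0$ and tracking rates $\tau_j\in(0,1]$, the update with $m-1$ anchors is
$$z_{t+1}=\Pi_Z\Big(z_t-\eta G(z_t)-\eta\sum_{j=1}^{m-1}\zeta_j(z_t-y^j_t)\Big),\qquad y^j_{t+1}=y^j_t+\tau_j(z_t-y^j_t).\tag{2}$$
It stores $m$ vectors. When $Z$ is a product, each agent needs only its own block of $G$.

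**Definition 1 (ladder).** *A ladder of length $m$ for $K$ is a sequence $\mu_1>\dots>\mu_m=0$ such that, for all $w\in K$ and $1\le j<m$,*
$$\operatorname{Re}(w+\mu_1)>0,\qquad\operatorname{Re}\big[(w+\mu_j)(\bar w+\mu_{j+1})\big]>0.$$
*Let $m(K)$ be the least length of a ladder, or $\infty$ if there is none.*

The points $-\mu_j$ cut the negative axis into $m$ *rungs*. Each rung is seen at an acute angle from every point of $K$.

### 4.2 Anchors use the least memory

**Theorem 1 (exact memory).** *Let $K$ be admissible and $d\ge2$. A linear rule with $n$ state variables that stabilizes $K$ exists if and only if $n\ge d\,m(K)$. The number $m(K)$ is finite exactly when $K$ avoids $(-\infty,0]$. In that case (2), with $m(K)-1$ anchors, attains the minimum.*

For the lower bound we differentiate the characteristic polynomial of an arbitrary rule at 1. Consecutive derivatives make acute angles, and this produces a ladder.

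**Theorem 2 (global convergence with the same memory).** *Let $K$ be admissible, with $m(K)<\infty$ and $L=\max_K|w|$. There are parameters for (2) with $m(K)-1$ anchors, depending only on $K$, with the following property. Suppose the secant ratios of $G$ lie in $K$ and those of $A$ lie in $K\cup\{|w|\ge L\}$. Then there is exactly one equilibrium, and the iterates and all copies converge to it linearly from every start. The rate depends only on $K$.*

The condition on $A$ is redundant when $Z=\mathbb R^d$.

**Corollary 1 (sectors).** *For $0<\theta<\pi/2$, the number $m(K(\theta,\kappa))-1$ of anchors is the least $k\ge1$ with*
$$\kappa\cos^2\theta<\Lambda^{k-1},\qquad\Lambda=\frac{1+\sin\theta}{1-\sin\theta}.$$
*For $\theta=\pi/2$ it is 1, whatever $\kappa$ is.*

Table 1: One anchor suffices exactly when $\kappa\cos^2\theta<1$. Entries are the least number of vectors stored besides the iterate.

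| $\theta$ | $\kappa=10$ | $\kappa=10^3$ | $\kappa=10^6$ |
|---|---|---|---|
| 90° | 1 | 1 | 1 |
| 80° | 1 | 2 | 4 |
| 60° | 2 | 4 | 6 |
| 30° | 3 | 8 | 14 |

### 4.3 Anchors trace the frontier between memory and speed

For $\ell,h>0$ define
$$\Theta(\ell,h)=\sum_{k\in\mathbb Z}\arctan\frac{\sinh(\ell/2)}{\cosh(kh)}.$$

**Theorem 3 (exact trade-off).** *Fix $0<\theta<\pi/2$ and $\ell,h>0$, and let $d\ge2$. The following hold for all large $m$.*

*(a) If $\Theta(\ell,h)<\theta$, then (2) with $m-1$ suitably chosen anchors has time constant $e^{hm}$ on $K(\theta,e^{\ell m})$.*

*(b) If $\Theta(\ell,h)>\theta$, then no linear rule with at most $md$ state variables does.*

Along the curve $\Theta=\theta$, a memory of $(\log\kappa)/\ell$ vectors therefore gives the optimal time $\kappa^{h/\ell+o(1)}$. As $h\to\infty$ we recover $\ell=\log\Lambda$. As $h\to0$ the time exponent tends to $\pi/(2\theta)$. At $\theta=30^\circ$, about 9% more than the minimum memory gives an exponent near 4, against 3 with unlimited memory.

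### 4.4 Extra gradient calls save little memory

A *coordinatewise $k$-call rule* carries $m$ vectors between steps and evaluates $G$ at $k$ points per step. Each query and each updated vector is a fixed scalar combination of the carried vectors and earlier evaluations in that step. As before, the rule must be able to rest at any point. This covers extragradient, lookahead, and references reset every $k$ updates.

**Theorem 4 (several calls).** *For $0<\theta<\pi/2$ there is $C_\theta>1$ such that every coordinatewise $k$-call rule stabilizing $K(\theta,\kappa)$ has $m>\log\kappa/\log(C_\theta k^2)$.*

## 5 Cooperative Agents with Private Budgets Need These Stabilizers

Consider one-state games with actions $x_i\in\mathbb R$, common reward $-|x|^2/(2c)$ for some $c>0$, and budgets $(\Gamma x)_i\le b_i$, where $\Gamma_{ii}=1$. The primal–dual field is
$$G(x,\lambda)=(x/c+\lambda,\ b-\Gamma x).$$
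If policies respond exactly, the multipliers follow the field $b+c\Gamma\lambda$. The equilibrium exists and is unique for every $b$ exactly when $\Gamma$ is a P-matrix, meaning that its principal minors are positive (Cottle et al., 1992).

**Proposition 1.** *(a) If $\Gamma$ is a P-matrix, finitely many anchors on policies and multipliers give global linear convergence for every $b$.*

*(b) Let $c=1$ and $\Gamma=I+3P$, with $P$ the cyclic permutation of three agents. This is a P-matrix. If only the policies are anchored, an equilibrium with positive multipliers is unstable for every number of anchors and all positive weights, rates and step sizes.*

*(c) For admissible $K$ and $w\in K$, some such game has a multiplier Jacobian with spectrum in $K$ and eigenvalue $w$. For coordinatewise multiplier updates, our lower bounds thus hold already on these games.*

## 6 Conclusion

Among fixed linear one-gradient rules, slow copies use the least memory on every admissible spectral set. On annular sectors they also give the best time exponent for each memory budget. The least memory suffices for global convergence under a secant condition. We have not determined the speed frontier for nonlinear fields or treated general time-varying rules. Whether a given deep system meets our hypotheses is an empirical question.

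## AI USE STATEMENT

An AI system produced this paper and its proofs. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS: HOW MUCH MEMORY A STABILIZER NEEDS

### A.1 A ladder gives global convergence

*Proof of Theorem 2.* Take a shortest ladder, of length $m$. The first ladder condition and the sign conditions on the rungs exclude $-L\in K$, so $\max_K\operatorname{Re}(-w)<L$. Shortening a rung preserves acuteness, so we may assume $\mu_1<L$.

The rung inequalities then hold on $K'=K\cup\{|w|\ge L\}$. By compactness and the limits at infinity, $|w+\mu_j|$ and $\operatorname{Re}\frac{w+\mu_{j+1}}{w+\mu_j}$ have positive lower bounds on $K'$. Set $\zeta_j=\mu_j-\mu_{j+1}$.

*Resolvents.* By (1), $R_j=(A+\mu_jI)^{-1}$ is single-valued and Lipschitz on its domain. We show by induction that this domain is $\mathbb R^d$.

The map $G+\mu_1I$ is strongly monotone and Lipschitz. Hence
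$$z\mapsto\Pi_Z\big(z-\eta(G(z)+\mu_1z-v)\big)$$
is a $(1-c\eta)$-contraction for small $\eta$ and some $c>0$. Its fixed point is $R_1(v)$.

Given $R_j$, put $F_v(y)=y-R_j(\zeta_jy+v)$. With $z=R_j(\zeta_jy+v)$ and $a=\zeta_jy+v-\mu_jz\in A(z)$,
$$\zeta_j\Delta y=\Delta a+\mu_j\Delta z,\qquad\zeta_j\Delta F_v=\Delta a+\mu_{j+1}\Delta z.$$
By (1), $F_v$ is strongly monotone. (If $\Delta z=0$, then $\Delta F_v=\Delta y$.) It is also Lipschitz. After decreasing $c,\eta\le1$, the map $I-\tau F_v$ is a $(1-c\tau)$-contraction for $0<\tau\le\eta$. Its fixed point is $R_{j+1}(v)$. In particular, $z^*=R_m(0)$ exists and is unique.

*Tracking errors.* Write $y^0=z$, $\tau_0=\eta$, and
$$\hat y^j=R_{j+1}\Big(\sum_{l>j}\zeta_ly^l\Big),\qquad e_j=|y^j-\hat y^j|,\qquad0\le j<m.$$
Thus $\hat y^{m-1}=z^*$. Let $C\ge1$ bound every $\zeta_l\operatorname{Lip}(R_j)$.

For $j\ge1$ and $v=\sum_{l>j}\zeta_ly^l$, we have $\hat y^{j-1}=R_j(\zeta_jy^j+v)$ and $\hat y^j=R_j(\zeta_j\hat y^j+v)$. So $|\hat y^{j-1}-\hat y^j|\le Ce_j$, and
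$$|z-\hat y^j|\le C\sum_{i\le j}e_i,\qquad|z-y^j|\le2C\sum_{i\le j}e_i.\tag{3}$$
The new value of $y^j$ is $(I-\tau_jF_v)(y^j)+\tau_j(z-\hat y^{j-1})$. The target $\hat y^j$ moves by at most $C\sum_{l>j}\tau_l|z-y^l|$. Therefore, for all $j\ge0$, one step gives
$$e_j^+\le(1-c\tau_j)e_j+C\tau_j\sum_{i<j}e_i+2C^2\sum_{l>j}\tau_l\sum_{i\le l}e_i.$$
Choose $B=8C/c$, $r=c/(32C^2B)$ and $\tau_j=\eta r^j$. With $E=\max_jB^{-j}e_j$, summing the geometric series gives
$$e_j^+\le B^jE\big(1-\tau_j(c-2C/B-8C^2rB)\big)=B^jE(1-c\tau_j/2).$$
Hence $E^+\le(1-c\tau_{m-1}/2)E$, and (3) finishes the proof. □

### A.2 Every stabilizer contains a ladder

**Lemma 1 (reduction to one coordinate).** *Let $d\ge2$, and let a linear rule with $n$ states stabilize an admissible $K$ with at least two points. There are real polynomials $p,q$, with $p$ monic, $\deg q<\deg p\le n/d$ and $p(1)=0$, such that for $w\in K$ every root of $p+wq$ is an eigenvalue of $U+VJW$ for some $J$ with spectrum in $K$.*

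*Proof.* Let $H(\xi)=W(\xi I-U)^{-1}V=\sum_{i\ge1}H_i\xi^{-i}$. Then
$$\det(\xi I-U-VJW)=\det(\xi I-U)\det(I-JH(\xi)).\tag{4}$$
Conjugate $J$ by an elementary shear $I+tE_{ab}$, $a\ne b$. The coefficients of (4) are polynomials in $t$. Stability bounds them, so they are constant. Shears generate $SL_d(\mathbb R)$, so (4) is constant on each orbit of that group.

Fix a nonscalar $J$ with spectrum in $K$, and suppose $H_1,\dots,H_{i-1}$ are scalar. The coefficient of $\xi^{-i}$ in $\log\det(I-JH)$ is $-\operatorname{tr}(JH_i)$ plus terms invariant under conjugation. So $\operatorname{tr}(JH_i)$ is constant on the orbit. Differences of orbit points span a nonzero invariant subspace of the traceless matrices. Since $\mathfrak{sl}_d$ is simple, they span all of them, and $H_i$ is scalar.

By induction, $H=-(q/p)I$ in lowest terms. A minimal realization of $H$ has characteristic polynomial $p^d$, which divides $\det(\xi I-U)$ by the Kalman decomposition (Kailath, 1980). Now (4) is the product of the polynomial $\det(\xi I-U)/p^d$ and the factors $p+w_iq$, over the eigenvalues $w_i$ of $J$. Every $w\in K$ occurs among these for some $J$. Finally, (4) does not vanish at 1 while $\det(I-U)=0$, so $p(1)=0$. □

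For a coordinatewise rule, $p+wq$ can be taken directly as the characteristic polynomial of the scalar recursion. One Jacobian with eigenvalue $w$ then suffices for each $w$.

**Lemma 2.** *If $\chi$ has degree $m$ and all its roots lie in the open unit disc, then $\operatorname{Re}\big(\chi^{(j+1)}(1)/\chi^{(j)}(1)\big)>0$ for $0\le j<m$.*

*Proof.* By the Gauss–Lucas theorem, the roots $\xi_i$ of $\chi^{(j)}$ lie in the disc. The ratio equals $\sum_i(1-\xi_i)^{-1}$. □

*Proof of Theorem 1.* If $K$ contains $w\le0$, a ladder would force every $w+\mu_j$ to be positive, including $w+\mu_m=w$. Otherwise, take $\mu_1>\max_K|w|$ and bounded rungs shorter than the distance from $K$ to the negative axis. This proves the finiteness claim.

*Lower bound.* If $K$ is one point, then $m(K)=1$, and $n\ge d$ because $W$ is onto. Otherwise take $p,q$ from Lemma 1, with $m=\deg p$, and set
$$f_j(w)=p^{(m-j)}(1)+w\,q^{(m-j)}(1),\qquad0\le j\le m.$$
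Then $f_0=m!$ and $f_m(0)=0$. By Lemma 2, $f_j(w)$ and $f_{j+1}(w)$ make an acute angle for every $w\in K$.

Fix a positive $w_0\in K$. All $f_j(w_0)$ are then positive, so $f_j$ is a positive multiple of $1+t_j(w-w_0)$ for some real $t_j$. We have $t_0=0$ and $t_m=1/w_0$. Any two parameters between $t_j$ and $t_{j+1}$ also give an acute angle, since their values lie on the segment joining the endpoint values.

Replace $(t_j)$ by its running maximum, cap it at $1/w_0$, and delete repetitions. Consecutive remaining terms lie in one original interval. For $t>0$,
$$1+t(w-w_0)=t(w+\mu),\qquad\mu=1/t-w_0.$$
The positive terms therefore give a ladder of length at most $m\le n/d$.

*Upper bound.* Without projection, the characteristic polynomial of (2) is the product, over the eigenvalues $w$ of $J$, of
$$\eta\,(\varphi(\xi)+w)\prod_j(\xi-1+\tau_j),\qquad\varphi(\xi)=\frac{\xi-1}{\eta}+\sum_j\frac{\zeta_j(\xi-1)}{\xi-1+\tau_j}.\tag{5}$$
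Apply Theorem 2 to multiplication by $w\in K$ on $\mathbb C=\mathbb R^2$. It shows that each factor has all its roots in the open unit disc. Unused states can be added freely. □

*Proof of Corollary 1.* The ladder conditions read $\mu_1>L\cos\theta$ and
$$r^2-(\mu_j+\mu_{j+1})r\cos\theta+\mu_j\mu_{j+1}>0\qquad(\sigma\le r\le L).$$
The case $\theta=\pi/2$ is immediate. Otherwise, with $k$ anchors, the last rung is valid exactly when $\mu_k<\sigma/\cos\theta$. Any other bounded rung is valid if $\mu_j/\mu_{j+1}<\Lambda$, since the discriminant is then negative. This proves sufficiency.

Conversely, let $x_j=\Lambda^{1-j}L\cos\theta$ and suppose $x_k\ge\sigma/\cos\theta$. For $j<k$, the interval $[-x_j,-x_{j+1}]$ is seen at a right angle from $\sqrt{x_jx_{j+1}}\,e^{i(\pi-\theta)}\in K$. No rung can contain it. Induction gives $\mu_k>x_k$, so $k$ anchors do not suffice. □

### A.3 The frontier

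Put $S_h(u)=\sum_{k\in\mathbb Z}\operatorname{sech}(u-kh)$. This is a rescaled Jacobi dn function, so it is even, $h$-periodic and decreasing on $[0,h/2]$. Define
$$\alpha_{\ell,h}(u)=\tfrac12\int_{-\ell/2}^{\ell/2}S_h(u+x)\,dx=\sum_k\big[\arctan e^{u-kh+\ell/2}-\arctan e^{u-kh-\ell/2}\big].$$
For $\ell<h$ its maximum is $\alpha_{\ell,h}(0)=\Theta(\ell,h)$. Its integral over a period is $\pi\ell/2$. The function $\Theta$ increases strictly in $\ell$, and $\Theta(h,h)=\pi/2$. So $\Theta=\theta$ has a unique solution $\ell_\theta(h)\in(0,h)$, continuous in $h$.

*Proof of Theorem 3(a).* Choose $\ell'>\ell$ with $\theta'=\Theta(\ell',h)<\theta$, and $\iota\in(0,1)$ with $\theta-2\arcsin\iota>\theta'$. Put $\delta=e^{-hm}$, $\rho=1-\delta$, and
$$F(s)=\prod_{k=1}^m\frac{s+e^{-kh}}{s+e^{-kh+\ell'}}.$$
On the positive imaginary axis, $\arg F$ is a partial sum of a translate of $\alpha_{\ell',h}$. Thus $|\arg F|\le\theta'$ on the closed right half-plane. Summing geometric series gives
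$$\log\frac{F(1)}{F(\delta)}\ge m\ell'-\frac2{1-e^{-h}}.$$
Set $b=L/\iota$ and $a=bF(\delta)/F(1)$. For large $m$ we have $a\le\iota\sigma$. Define $\varphi$ by
$$F(1-\rho/\xi)=F(1)\,\frac{\varphi(\xi)+a}{\varphi(\xi)+b}.$$
It has degree $m$, with $\varphi(1)=0$ and $\varphi(\infty)=\infty$.

The zeros and poles of $F$ interlace, with a zero rightmost. So $F$, and hence $\varphi$, preserves the upper half-plane. The poles of $\varphi$ are therefore real and simple, its finite residues are negative, and its slope at infinity is positive. Since $F$ increases on $[0,\infty]$, the solutions of $F(s)=F(1)$ other than $s=1$ are negative. The finite poles of $\varphi$ thus lie in $(0,\rho)$. Partial fractions now put $\varphi$ in the form (5), with $\eta,\zeta_j>0$ and $\tau_j\in(0,1)$.

Suppose $\varphi(\xi)=-w$ with $w\in K(\theta,e^{\ell m})$. Then
$$\frac{F(1-\rho/\xi)}{F(1)}=\frac{-w}{b}\cdot\frac{1-a/w}{1-w/b}.$$
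Its argument has absolute value at least $\theta-2\arcsin\iota>\theta'$. Hence $\operatorname{Re}(1-\rho/\xi)<0$, which forces $|\xi|<\rho$. □

For the converse, define
$$g(u)=-\log|\tanh(u/2)|,\qquad\psi(x)=\arctan(\tan\theta\tanh x),\qquad Y_h(u)=\sum_kg(u-kh).$$
The kernel $g$ is positive, even, integrable, and convex on each half-line. The function $\psi$ is bounded, increasing and concave on $[0,\infty)$. For $|\alpha|\le\theta$,
$$\frac{\sin(\theta-\alpha)}{\sin(\theta+\alpha)}\ge e^{-2Y}\iff\alpha\le\psi(Y),\tag{6}$$
and equality corresponds to equality.

**Lemma 3 (equal spacing is best).** *Let $(u_k)_{k\in\mathbb Z}$ be nondecreasing with $u_{k+m}=u_k+mh$, and let $Y(u)=\sum_kg(u-u_k)$. Then $\int_0^{mh}\psi(Y)\le m\int_0^h\psi(Y_h)$.*

*Proof.* Fix $0<a<h/2$. Let $(v_k)$ minimize $\sum_{k=1}^m(v_k-u_k)^2$ subject to $v_{k+m}=v_k+mh$ and $v_{k+1}-v_k\ge2a$. The optimality conditions give $u_k-v_k=\nu_k-\nu_{k-1}$, where $\nu_k\ge0$ vanishes at slack gaps.

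Some gap in each period is slack. On each maximal block joined by tight gaps, the partial sums of $u_k-v_k$ are nonnegative and the total is zero. So $v$ majorizes $u$ on that block.

Let $E=\bigcup_k[v_k-a,v_k+a]$. Its components correspond to the blocks. The function $g_E=g*1_E=\int g-g*1_{E^c}$ is concave on each component. The function $g_a=g*1_{[-a,a]}$ is even and convex on $[a,\infty)$. Karamata's inequality, followed by Jensen's as in Ventevogel (1978), gives
$$\begin{aligned}\int_{E\cap[0,mh]}Y&=\sum_{k=1}^mg_E(u_k)\ge\sum_{k=1}^mg_E(v_k)\\&=\sum_{n\in\mathbb Z}\sum_{k=1}^mg_a(v_{k+n}-v_k)\ge m\sum_ng_a(nh)=m\int_{-a}^aY_h.\end{aligned}$$
By convexity and symmetry, $Y_h$ decreases on $(0,h/2]$. For $t>\min Y_h$, choose $a$ with $Y_h(a)=t$. This yields
$$\int_0^{mh}(Y-t)_+\ge m\int_0^h(Y_h-t)_+.$$
The same holds for smaller $t$, because $\int_0^{mh}Y=m\int_0^hY_h$. Subtracting from this identity proves the claim with $\min(\cdot,t)$ in place of $\psi$. Finally, $\psi(x)=\int_0^\infty\min(x,t)(-\psi''(t))\,dt$. □

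**Lemma 4.** $\frac2\pi\int_0^h\psi(Y_h)=\ell_\theta(h)$.

*Proof.* Let $\alpha=\alpha_{\ell_\theta(h),h}$. Apply $e^{2i\arctan x}=(1+ix)/(1-ix)$ to its series. This extends $e^{2i\alpha}$ to an elliptic function with periods $h$ and $2\pi i$ and two poles per cell. Translation by $\pi i$ replaces it by its reciprocal.

The ratio $R=\sin(\theta-\alpha)/\sin(\theta+\alpha)$ is a Möbius image of $e^{2i\alpha}$. It also has order two and satisfies $R(u+\pi i)=1/R(u)$. It is nonnegative on $\mathbb R$ and vanishes at 0, so it has a double zero at 0 and a double pole at $\pi i$.

The product $\prod_k\tanh^2((u-kh)/2)$ has the same periods, zeros, poles and reciprocal symmetry. Their quotient is a positive constant equal to its reciprocal. Thus $R=e^{-2Y_h}$ on $\mathbb R$, and (6) gives $\alpha=\psi(Y_h)$. Integrate over a period. □

*Proof of Theorem 3(b).* Suppose such a rule exists. Put $\kappa=e^{\ell m}$, $T=e^{hm}$ and $\rho=1-1/T$. By Lemma 1, $\varphi=p/q$ has degree at most $m$ and omits $-K(\theta,\kappa)$ on $|\xi|>\rho$. It satisfies $\varphi(1)=0$ and $\varphi(\infty)=\infty$.

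*Passing to a full sector.* Let $\Sigma=\{|\arg v|\le\pi-\theta\}\cup\{0,\infty\}$. This set is preserved by inversion and by adding any $c>0$, and $|v+c|\ge c\sin\theta$ on it. Put
$$a=\frac{2\sigma}{\sin\theta},\qquad b=L\sin\theta,\qquad M(v)=\Big(\frac1{v+a}+\frac1b\Big)^{-1}.$$
For large $m$ we have $b\ge2\sigma$, and then $M(\Sigma)\subseteq K(\theta,\kappa)$.

In the variable $s=(\xi-\rho)/(\xi+\rho)$, the function $F=-M^{-1}(-\varphi)$ maps the right half-plane into $|\arg v|<\theta$. With $\delta=1/(2T-1)$,
$$F(1)/F(\delta)=(a+b)/a\ge\tfrac12\kappa\sin^2\theta.$$
A zero or pole of $F$ on the imaginary axis or at infinity would make its argument sweep at least $\pi$. So there is none.

*Bounding the phase.* Write $F=P/Q$ in lowest terms and $\alpha(u)=\arg F(ie^u)$. The real polynomial
$$N(\omega)=\operatorname{Im}\big(e^{i\theta}P(-i\omega)Q(i\omega)\big)$$
has degree at most $2m$, is nonnegative on $\mathbb R$, and is positive at 0. Hence $N(\omega)=c\prod_k|\omega-a_k|^2$, with at most $m$ nonzero complex numbers $a_k$. For $\omega=e^u$,
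$$\frac{\sin(\theta-\alpha(u))}{\sin(\theta+\alpha(u))}=\frac{N(\omega)}{N(-\omega)}\ge\prod_k\Big(\frac{\omega-|a_k|}{\omega+|a_k|}\Big)^2.$$
By (6), $\alpha(u)\le\psi\big(\sum_kg(u-\log|a_k|)\big)$. Add points until there are $m$, then add all their translates by multiples of $H=\log(1/\delta)$. This only increases the bound, and Lemma 3 now applies with spacing $H/m$.

*Integrating the phase.* The Poisson formula for $\log F$, which is Bode's phase integral, reads
$$\log\frac{F(1)}{F(\delta)}=\frac2\pi\int_{\mathbb R}\alpha(u)\Big[\frac{e^{2u}}{\delta^2+e^{2u}}-\frac{e^{2u}}{1+e^{2u}}\Big]du.$$
The bracket lies in $[0,1]$, and its integral outside $[-H,0]$ is at most 1. Lemmas 3 and 4 give
$$\log\big(\tfrac12\kappa\sin^2\theta\big)\le m\,\ell_\theta(H/m)+1.$$
If this held for infinitely many $m$, dividing by $m$ would give $\ell\le\ell_\theta(h)$. That contradicts $\Theta(\ell,h)>\theta$. □

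### A.4 Several gradient calls

**Lemma 5.** *For $0<\theta<\pi/2$ there is $C_\theta>1$ with the following property. Let $f,\tilde f$ be polynomials of degree at most $k$, and let $R\ge C_\theta k^2$. Suppose $f$ has no zero in $|w|\le R$, and $\operatorname{Re}(\tilde f/f)>0$ on $\{1\le|w|\le R,\ |\arg w|\le\pi-\theta\}$. Then $\tilde f$ has no zero in $|w|\le1$.*

*Proof.* Let $F=\tilde f/f$. All constants depend only on $\theta$. For $b<1$ close to 1, the map
$$x\mapsto r\exp\big(\tfrac4\pi(\pi-\theta)\operatorname{artanh}(bx)\big)$$
sends the unit disc into the sector whenever $c_1\le r\le R/c_1$, for some $c_1\ge1$. A fixed compact subset of the disc covers the right half of the circle $|w|=r$.

Schwarz's lemma for functions of positive real part gives
$$|rF'(r)/F(r)|\le\beta:=\frac{\pi}{2b(\pi-\theta)}<1,$$
and $|F|\le C|F(r)|$ on that half-circle. Normalize $|F(c_1)|=1$. Then
$$|F(w)|\le C|w|^\beta\qquad(\operatorname{Re}w\ge0,\ c_1\le|w|\le R/c_1).\tag{7}$$

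Put $R_1=R/(2c_1k)$ and $R_2=R_1/(4k)$, and assume $R_2\ge2c_1$. On $|w|\le R_1$ we have $1/2\le|f/f(0)|\le2$. By Bernstein's growth inequality, a polynomial of degree $k$ is at most $15^k$ times larger on this disc than on $[R_1/2,R_1]$. Applied to $\tilde f$, this gives $|F|\le C15^kR_1^\beta$ on the disc.

Consider the half-disc $\operatorname{Re}w<c_1$, $|w-c_1|<R_1/2$. The subharmonic function $\log|F(w)|-\beta\log|w-2c_1|$ is at most $C$ on its straight side and at most $C+3k$ on its arc. At points with $|w|\le R_2$, the arc has harmonic measure at most $2/k$. Together with (7), this gives $|F|\le CR_2^\beta$ on $|w|\le R_2$.

Cauchy's estimate now gives $|F(w)-F(c_1)|\le CR_2^{\beta-1}$ for $|w|\le1$. This is below 1 when $C_\theta$ is large. □

*Proof of Theorem 4.* On an eigenvalue $w$, one step is the matrix $U+wV(I-wD)^{-1}W$, where $D$ is $k\times k$ and strictly lower triangular. Its characteristic polynomial is
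$$\chi(\xi,w)=\det\begin{pmatrix}\xi I-U&-V\\-wW&I-wD\end{pmatrix},$$
which has degree at most $k$ in $w$. Put $f_j(w)=\partial_\xi^{m-j}\chi(1,w)$. Then $f_0=m!$ and $f_m(0)=0$. By Lemma 2, $\operatorname{Re}(f_{j+1}/f_j)>0$ on $K(\theta,\kappa)$.

If $\kappa\ge(C_\theta k^2)^m$, rescaling and applying Lemma 5 inductively shows that $f_j$ has no zero in $|w|\le L(C_\theta k^2)^{-j}$. This contradicts $f_m(0)=0$. □

### A.5 Games with private budgets

*Proof of Proposition 1.* (a) Let $L$ be a Lipschitz constant of $G$. Let $K$ consist of $L$ and the closure of the secant ratios of $A$ of modulus at most $L$. This set does not depend on $b$. By Theorems 1 and 2, it suffices to show that it avoids $(-\infty,0]$.

If $-\mu\in K$ with $\mu\ge0$, normalized differences converge along a subsequence to a unit vector $(u,v)$ with
$$(1/c+\mu)u+v=0,\qquad\mu v-\Gamma u+n=0,\qquad n_iv_i\ge0.$$
Here $n$ is the limit of the differences of normal vectors. It follows that $v_i(\Gamma v)_i\le0$ for every $i$. For a P-matrix this forces $v=0$ (Cottle et al., 1992). Then $u=0$, a contradiction.

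(b) The principal minors are 1 and 28. The matrix has the eigenvalue $\nu=1+3e^{2\pi i/3}$, with real part $-1/2$. Let $\eta'$ be the multiplier step and $s=\xi-1$. The corresponding characteristic equation is
$$s\big(1+\varphi(1+s)\big)=-\eta'\nu,$$
with $\varphi$ as in (5). For imaginary $s$ the left side has nonpositive real part, while the right side has real part $\eta'/2$. So no root crosses the imaginary axis as $\eta'>0$ varies. For small $\eta'$ there is a root $s=-\eta'\nu+O(\eta'^2)$ with positive real part. Hence some root has $|\xi|>1$ for every $\eta'$.

(c) Take a real normal matrix with eigenvalues $w$, $\bar w$, and enough copies of a positive point of $K$ to make its trace positive. An orthogonal change of basis makes its diagonal constant, equal to some $c>0$. Write the result as $c\Gamma$, and take $b=-c\Gamma\mathbf 1$, so that $\lambda=\mathbf 1$ is an interior equilibrium. The remark after Lemma 1 gives the last claim. □
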